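\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rord}{R_T^{\mathrm{ord}}}
\newcommand{\Rext}{R_T^{\mathrm{ext}}}
\newcommand{\Rint}{R_T^{\mathrm{int}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}

\title{The Third Kill Needs an Exponential Arrow:\\ Sharp Limits on Unifying Regret Notions in Sleeping Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

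\begin{document}
\maketitle

\begin{abstract}
Gaillard, Saha and Dan showed that in $K$-armed sleeping bandits a single notion, \emph{sleeping internal regret}, controls both sleeping external regret and, for i.i.d.\ losses, ordering regret. They asked whether it also controls ordering regret for adversarial losses and stochastic availabilities. We determine by how much this implication fails, for their notion and for every additive replacement of subexponential size.
When arms are available independently, low internal (or external) regret bounds the ordering regret by $(e^{-\gamma}/2+o(1))T\approx0.2807\,T$, where $\gamma$ is Euler's constant. This constant is sharp, and any notion that certifies a smaller one needs $2^{\Omega(K)}$ components. When availabilities are correlated, that many components are needed even to certify $0.99\,T$. If the notion may be tailored to the availability law, the critical size becomes $2^{\tilde\Theta(\sqrt K)}$. Finally, for i.i.d.\ losses, the $K(K-1)$ components of sleeping internal regret are exactly the fewest possible. All the lower bounds are unconditional.
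\end{abstract}

\section{Introduction}

In a sleeping bandit problem only some of the $K$ arms can be played in each round. No fixed arm is then a feasible benchmark, and several notions of regret coexist. Sleeping external regret compares the learner with one arm on the rounds where that arm is awake \cite{BM07}. Ordering regret compares it with the rule that always plays the first awake arm of a fixed list \cite{KNS10}.

Gaillard, Saha and Dan \cite{GSD} proposed to unify these notions through \emph{sleeping internal regret}. It has $K(K-1)$ components and can be minimized efficiently. It always controls external regret, and it controls ordering regret when losses are i.i.d. The other standard regime for ordering regret has adversarial losses and i.i.d.\ availabilities. Their Remark~1 asks whether the implication holds there too, and reports experiments suggesting that it does.

A counterexample to one notion invites a repair. One could add richer swap rules, condition on which other arms are awake, or use nonlinear functions of the losses. We show that no repair of subexponential size helps, even by a small constant. Table~\ref{tab} summarizes the results.

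\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Losses & Availabilities & Ordering regret per round & Components needed\\
 & & left by internal regret & to bring it to $0$\\
\midrule
i.i.d. & adversarial & $0$ \cite{GSD} & exactly $K(K-1)$\\
adversarial & i.i.d., independent arms & $e^{-\gamma}/2$ & $2^{\Theta(K)}$\\
adversarial & i.i.d., arbitrary law & $1$ & $2^{\Theta(K)}$\\
\bottomrule
\end{tabular}
\caption{The third column is the worst case as $K\to\infty$. In the last two rows, $2^{\Omega(K)}$ components are already needed to lower it by any fixed $\eps>0$.}
\label{tab}
\end{table}

\begin{itemize}
\item \textbf{General Regret Notions.} We allow any finite family of additive statistics of the play that is compatible with ordinary no-regret learning. Its \emph{gap} is the ordering regret per round that an algorithm minimizing it can still suffer (Sec.~\ref{sec:prob}).

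\item \textbf{What Internal Regret Certifies.} With independent availabilities, the gap of sleeping external regret, and hence of sleeping internal regret, is at most $e^{-\gamma}/2$ (Thm.~\ref{thm:upper}).

\item \textbf{A Matching Lower Bound for Every Small Notion.} Our main result is that every notion with $2^{o(K)}$ components has gap at least $e^{-\gamma}/2-o(1)$ with independent availabilities, and $1-o(1)$ with correlated ones (Thm.~\ref{thm:lower}).

\item \textbf{Extensions.} A notion designed for one known availability law may need $\exp(\Omega(\sqrt K))$ components, and $\exp(O(\sqrt{K\log K}))$ suffice for any fixed accuracy (Thm.~\ref{thm:known}). For i.i.d.\ losses, no notion with fewer than $K(K-1)$ components controls ordering regret (Thm.~\ref{thm:iid}).
\end{itemize}

\noindent\textbf{Related Works.}
Besides \cite{GSD}, the closest work is that of Schwarz, Li, Sim and Ling \cite[Prop.~5.3 and Rem.~5.4]{SLSL}. In zero-sum games with stochastic action sets, they show that low ordering regret gives convergence to Nash equilibrium while low sleeping external or internal regret does not. The bare failure of the implication is therefore implicit in their work, in a game setting, and we do not claim it. Our contributions are its exact extent and the lower bounds for arbitrary notions.

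Our notions include $\Phi$-regret \cite{GJ03} with swap rules and selection functions \cite{BM07} that depend on the available set. Dann et al.\ \cite{DMMSS} study rate-preserving reductions between general objectives of this kind, which is a different question from the number of components.

Ordering regret is computationally hard when both losses and availabilities are adversarial, assuming that agnostic learning of disjunctions is hard \cite{KS14}. That does not explain our lower bounds, because with i.i.d.\ availabilities it can be minimized efficiently \cite{KMB09,NV14,SGV20}. The obstacle here is to certifying it by a small regret notion.

Our tools come from the communication complexity of set disjointness. Lem.~\ref{lem:corr} is a version of Razborov's corruption lemma \cite{Raz92}, with the factor $1-\eta$ obtained by Braun, Fiorini, Pokutta and Steurer \cite[Lem.~4]{BFPS}. We prove the version we need by the conditioning method of \cite{BJKS}. Different nonzero intersection sizes were compared by Klauck \cite{Kla10}, and the scale $\sqrt K$ for product distributions is due to Babai, Frankl and Simon \cite{BFS86}.

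\section{Problem Formulation}\label{sec:prob}

\paragraph{Problem Setting: Sleeping MAB.}
In round $t\le T$ the learner sees a \emph{menu} $S_t\subseteq[K]$ of available arms, plays $k_t\in S_t$, and observes $\ell_t(k_t)$, where $\ell_t\in[0,1]^K$ and $K\ge2$. Rounds with an empty menu contribute zero to every regret. Algorithms may know $T$.

Our main regime has a loss sequence fixed in advance and menus drawn i.i.d.\ from a law $\nu$. We write $\cN_{\rm all}$ for the set of all such laws. We write $\cN_{\rm ind}$ for those in which each arm $j$ is available independently, with some probability $a_j\in[0,1]$.

\subsection{Existing Objectives}

For an ordering $\sigma$ of $[K]$, let $\sigma(S)$ be its first element in $S$. The three notions compared in \cite{GSD} are
\begin{align*}
\Rext(j)&=\sum_{t\le T}\big(\ell_t(k_t)-\ell_t(j)\big)\one\{j\in S_t\},\\
\Rint(i\to j)&=\sum_{t\le T}\big(\ell_t(i)-\ell_t(j)\big)\one\{k_t=i,\ j\in S_t\},\qquad i\ne j,\\
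\Rord(\sigma)&=\sum_{t\le T}\big(\ell_t(k_t)-\ell_t(\sigma(S_t))\big).
\end{align*}
Note that $\Rext(j)=\sum_{i\ne j}\Rint(i\to j)$.

\subsection{General Regret Notions and Their Gap}

\begin{defn}[Regret Notion]\label{def:notion}
A \emph{regret notion of size $M$} is a family $\cG=(g_1,\dots,g_M)$ of bounded real functions $g_m(S,i,\ell)$, defined for $i\in S\subseteq[K]$ and $\ell\in[0,1]^K$, with the following property.
\begin{itemize}
\item[\rm(C)] If $\ell$ is a random loss vector with finitely many values, and $\E\ell(i)<\E\ell(j)$ for all $j\in S\setminus\{i\}$, then $\E\,g_m(S,i,\ell)\le0$ for all $m$.
\end{itemize}
Its \emph{components} are $R^{\cG}_T(m)=\sum_{t\le T}g_m(S_t,k_t,\ell_t)$.
\end{defn}

Condition (C) is a minimal requirement. If it fails, consider the ordinary stochastic bandit with constant menu $S$ and losses distributed as $\ell$. Every no-regret algorithm plays $i$ in $T-o(T)$ rounds, and so makes some component grow linearly. External, internal and ordering regret are notions of sizes $K$, $K(K-1)$ and $K!$.

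\begin{defn}[Gap]
A bandit algorithm \emph{minimizes} $\cG$ if $\max_m\E R_T^{\cG}(m)\le O(\sqrt T)$, uniformly over all deterministic sequences of menus and losses. The constant may depend on $K$, $\cG$ and the algorithm. For a set $\cN$ of availability laws,
\[
\gap(\cG,\cN)=\sup\ \limsup_{T\to\infty}\ \frac1T\max_\sigma\E\,\Rord(\sigma),
\]
where the supremum is over algorithms that minimize $\cG$, laws $\nu\in\cN$, and deterministic loss sequences.
\end{defn}

The gap is at most $1$. If low $\cG$-regret implies low ordering regret on $\cN$, the gap is $0$.

\subsection{Two Reductions}

The first reduction removes nonlinearity. The second turns a one-round calculation into an algorithm that minimizes $\cG$ on every instance. Both are proved in App.~\ref{app:prob}.

\begin{lemma}[Linearization]\label{lem:lin}
For every regret notion there are weights $\phi_m(S,i,j)\ge0$ such that, for all $m,S,i,\ell$,
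\[
g_m(S,i,\ell)\le\bar g_m(S,i,\ell):=\sum_{j\in S\setminus\{i\}}\phi_m(S,i,j)\big(\ell(i)-\ell(j)\big).
\]
\end{lemma}

Fix such weights. A \emph{script} consists of a law $\nu$ on nonempty menus, loss vectors $\ell^1,\dots,\ell^u$, and distributions $\pi^r(\cdot\mid S)$ on $S$ for $r\in[u]$. A round of the script draws $r$ uniformly, draws $S\sim\nu$ independently, and plays $i\sim\pi^r(\cdot\mid S)$.

\begin{lemma}[From Scripts to Algorithms]\label{lem:script}
Suppose a script satisfies $\E\,\bar g_m(S,i,\ell^r)\le0$ for every $m$. Then
\[
\gap(\cG,\{\nu\})\ge\max_\sigma\E\big[\ell^r(i)-\ell^r(\sigma(S))\big].
\]
This is witnessed by the loss sequence that cycles through $\ell^1,\dots,\ell^u$.
\end{lemma}

\paragraph{Example: Four Arms.}
Let arms $1,2$ be always available, and let arms $3,4$ be available independently with probability $1/2$. Take $\ell^1=(0,1,\frac14,\frac14)$ and $\ell^2=(1,0,\frac14,\frac14)$. If all four arms are awake, play arm $r$, which has loss $0$. Otherwise play a uniform arm of $\{1,2\}$.

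Given that arm $3$ is awake, the script's mean loss is $1/4$, whichever arm it plays. The same holds for arm $4$, and swapping $1$ and $2$ cannot help. So no internal regret is positive. Yet the script loses $3/8$ per round, while the ordering $(3,4,1,2)$ loses $5/16$.

\section{A Sharp Barrier for Adversarial Losses}\label{sec:main}

Let $\Pi$ be a Poisson process of rate one on $[0,\infty)$, and put
\[
D=\sum_{x\in\Pi}e^{-x}.
\]
This variable has the Dickman distribution. Its mean is $1$, and its density equals $e^{-\gamma}$ on $[0,1]$; we recall this classical fact in App.~\ref{app:upper}. Hence
\begin{equation}\label{eq:kappa}
\kappa:=\E(1-D)^+=\E(D-1)^+=\frac{e^{-\gamma}}2=0.2807\ldots
\end{equation}

\subsection{What External and Internal Regret Certify}

\begin{theorem}\label{thm:upper}
Let the arms be available independently with probabilities $a_1,\dots,a_K$, and let the losses be fixed in advance. For an ordering $\sigma$, put $w_j=\prod_{k\text{ before }j}(1-a_k)$. Every algorithm satisfies
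\[
\E\,\Rord(\sigma)\le\kappa T+\sum_{j=1}^Kw_j\,\E\,\Rext(j).
\]
In particular, sleeping external and internal regret both have gap at most $\kappa$ on $\cN_{\rm ind}$.
\end{theorem}

The proof is in App.~\ref{app:upper}.

\subsection{No Subexponential Notion Certifies More}

\begin{theorem}[Main Lower Bound]\label{thm:lower}
For every $\eps>0$ there are $c>0$ and $K_0$ such that, for $K\ge K_0$, every regret notion $\cG$ of size at most $e^{cK}$ satisfies
\[
\gap(\cG,\cN_{\rm ind})\ge\kappa-\eps
\qquad\text{and}\qquad
\gap(\cG,\cN_{\rm all})\ge1-\eps .
\]
\end{theorem}

The proof is in App.~\ref{app:lower}. We describe its two ideas here.

\paragraph{Lose when few good arms are awake.}
Picture a continuum of rarely available arms $x\ge0$, the awake ones being the points of $\Pi$. As in the four-arm example, a few permanent arms let the script choose its own loss. It loses $1$ when $D<1$ and $0$ otherwise, so its mean loss is $e^{-\gamma}$.

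Given that arm $x$ is awake, the script's mean loss is only $\P(D+e^{-x}<1)=e^{-\gamma}(1-e^{-x})$. We give arm $x$ exactly this loss, so the script has no regret against it. The first awake arm then has mean loss $\int_0^\infty e^{-x}e^{-\gamma}(1-e^{-x})\,dx=e^{-\gamma}/2$, half that of the script.

\paragraph{Hide the good arms.}
A richer notion could expose this script by selecting menus that contain unusually few good arms. We therefore hide the good arms at random among decoys of loss $1$. A fixed collection of menus can easily force \emph{more} good arms to be awake, by requiring some arm that happens to be good. The corruption lemma shows that it can force \emph{fewer} only on an event of exponentially small probability. On these rare events the script plays perfectly.

\begin{remark}[Tightness]
The exponential size cannot be improved. For $j\in[K]$ and $H\subseteq[K]\setminus\{j\}$, take the function $\one\{j\in S,\ S\cap H=\emptyset\}(\ell(i)-\ell(j))$. This notion has size $K2^{K-1}$. Each $\Rord(\sigma)$ is a sum of $K$ of its components, so its gap is $0$.
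\end{remark}

\begin{remark}[Higher-Order Internal Regret]
By Thms.~\ref{thm:upper} and~\ref{thm:lower}, the gap of sleeping internal regret tends to $\kappa$ on $\cN_{\rm ind}$ and to $1$ on $\cN_{\rm all}$. Now let each swap $i\to j$ be conditioned on the availability pattern of any $d$ arms. The resulting notion has size at most $K^2\binom Kd2^d$. Its gaps therefore have the same limits whenever $d=o(K)$.
\end{remark}

\section{Extensions: Known Availabilities and Stochastic Losses}

\subsection{Notions Tailored to the Availability Law}

In Thm.~\ref{thm:lower} the notion is chosen before the law $\nu$, as are all the notions in \cite{GSD}. Since menus are observed, one might instead design the notion for a given $\nu$. This reduces the exponent from $K$ to about $\sqrt K$.

\begin{theorem}\label{thm:known}
Let $\eps\in(0,1)$.
\begin{itemize}
\item[\rm(a)] There are $c>0$ and $K_0$ such that for each $K\ge K_0$ some single law $\nu\in\cN_{\rm ind}$ satisfies $\gap(\cG,\{\nu\})\ge\kappa-\eps$ for every notion $\cG$ of size at most $e^{c\sqrt K}$.
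\item[\rm(b)] For every $\nu\in\cN_{\rm all}$ there is a notion $\cG$ of size $\exp\big(O(\sqrt{K\log K/\eps})\big)$ with $\gap(\cG,\{\nu\})\le\eps$.
\end{itemize}
\end{theorem}

The proof is in App.~\ref{app:known}.

\subsection{Sleeping Internal Regret Is Smallest for Stochastic Losses}

Lemma~3 of \cite{GSD} shows that the $K(K-1)$ internal regrets control ordering regret when losses are i.i.d. No notion can do so with fewer components, however they are chosen.

\begin{theorem}\label{thm:iid}
Let $\cG$ have size less than $K(K-1)$. Then some algorithm minimizes $\cG$ and yet has linear ordering regret on an instance with a constant loss vector and i.i.d.\ menus of two arms.
\end{theorem}

The proof is in App.~\ref{app:iid}.

\paragraph{Perspectives.}
Our lower bounds limit what a regret guarantee implies. They do not show that the particular algorithm SI-EXP3 of \cite{GSD} has linear ordering regret. They do show that a sublinear bound for it cannot follow from its internal regret guarantee alone. Three questions remain.
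\textbf{(i).} Can the factor $\sqrt{\log K}$ in the exponent of Thm.~\ref{thm:known}(b) be removed?
\textbf{(ii).} What is the exact gap of sleeping internal regret for a fixed $K$?
\textbf{(iii).} How much is saved by criteria that also read auxiliary outputs of the learner, such as loss forecasts? These fall outside Def.~\ref{def:notion}.

\newpage
\appendix
\section*{\centering Supplementary: The Third Kill Needs an Exponential Arrow}

\section{Appendix for Sec.~\ref{sec:prob}}\label{app:prob}

\subsection{Proof of Lem.~\ref{lem:lin}}

Fix $m,S,i$. By (C), the convex hull of the vectors
\[
\Big(g_m(S,i,\ell),\ \big(\ell(j)-\ell(i)\big)_{j\in S\setminus\{i\}}\Big),\qquad\ell\in[0,1]^K,
\]
does not meet the open positive orthant. Separating these two convex sets gives nonnegative numbers $\lambda_0$ and $(\lambda_j)_{j\in S\setminus\{i\}}$, not all zero, such that
\[
\lambda_0\,g_m(S,i,\ell)+\sum_j\lambda_j\big(\ell(j)-\ell(i)\big)\le0\qquad\text{for all }\ell.
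\]
Taking $\ell(i)=0$ and all other losses equal to $1$ shows that $\lambda_0\neq0$. Set $\phi_m(S,i,j)=\lambda_j/\lambda_0$. \qed

\subsection{Proof of Lem.~\ref{lem:script}}

We use the trigger device familiar from repeated games: follow the script, and switch to a safe algorithm if a check fails. Let $G=\sup_{m,S,i,\ell}|\bar g_m(S,i,\ell)|$. Extend $\pi^r$ arbitrarily to menus outside the support of $\nu$.

\paragraph{The safe algorithm.}
On a fixed menu with deterministic losses, there is a bandit algorithm whose expected internal regret over $T$ rounds is $O(\sqrt{TK\log K})$ for every pair of arms \cite[Thm.~4]{GSD}. Run a separate copy for each menu. The bound also holds for a copy used fewer than $T$ times, by padding its input with zero losses. Summing these bounds with the weights $\phi_m(S,i,j)\ge0$ gives $\E\sum_t\bar g_m(S_t,k_t,\ell_t)\le O(\sqrt T)$.

\paragraph{The scripted algorithm.}
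Let $r(t)\in[u]$ be congruent to $t$ modulo $u$, and fix $A>0$. In round $t$, with probability $T^{-1/2}$ play a uniform arm of $S_t$. Otherwise draw from $\pi^{r(t)}(\cdot\mid S_t)$. Keep track of
\[
Z^m_t=\sum_{s\le t}\sum_{i\in S_s}\pi^{r(s)}(i\mid S_s)\,\bar g_m(S_s,i,\ell^{r(s)}),
\]
which depends only on the menus. Let $\tau$ be the first round $t$ in which $\ell_t(k_t)\ne\ell^{r(t)}(k_t)$ or $\max_mZ^m_t>A\sqrt T$, with $\tau=T$ if there is none. After round $\tau$, start the safe algorithm afresh.

\paragraph{It minimizes $\cG$.}
Fix any sequences of menus and losses. Call round $t$ \emph{off script} if $\ell_t$ and $\ell^{r(t)}$ differ somewhere on $S_t$. Each off-script round reached before the switch triggers it with probability at least $1/(K\sqrt T)$. So the expected number of such rounds up to $\tau$ is at most $K\sqrt T$.

In a round $t\le\tau$, compare the conditional mean of $\bar g_m(S_t,k_t,\ell_t)$ with $Z^m_t-Z^m_{t-1}$. The excess is at most $2G$ if the round is off script, and at most $2GT^{-1/2}$ otherwise. Since $Z^m_\tau\le A\sqrt T+G$,
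\[
\E\sum_{t\le\tau}\bar g_m(S_t,k_t,\ell_t)\le A\sqrt T+G+2G(K+1)\sqrt T .
\]
The remaining rounds add $O(\sqrt T)$, and $g_m\le\bar g_m$.

\paragraph{Its ordering regret.}
Now let $\ell_t=\ell^{r(t)}$ and let the menus be i.i.d.\ with law $\nu$. No round is off script. Each $Z^m$ has independent increments bounded by $G$, and $\E Z^m_t\le Gu$ by hypothesis. By Kolmogorov's inequality and a union bound, the switch occurs with probability at most $MG^2/A^2+o(1)$. The algorithm's expected loss per round is therefore within $MG^2/A^2+o(1)$ of the script's. Letting $A\to\infty$ proves the lemma. \qed

\section{Proof of Thm.~\ref{thm:upper}}\label{app:upper}

\paragraph{The constant.}
We have $\E D=\int_0^\infty e^{-x}dx=1$. Splitting off the first point of $\Pi$ shows that $D$ has the law of $V(1+D)$, with $V$ uniform on $[0,1]$ and independent of $D$. So $D$ has a constant density on $[0,1]$, and this constant equals $\lim_{s\to\infty}s\,\E e^{-sD}$. By Campbell's formula,
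\[
\E e^{-sD}=\exp\Big(-\int_0^s\frac{1-e^{-v}}v\,dv\Big)=\exp\big(-\log s-\gamma+o(1)\big).
\]
The density is thus $e^{-\gamma}$, which gives \eqref{eq:kappa}.

\paragraph{Reduction to one random variable.}
Relabel the arms so that $\sigma=(1,\dots,K)$. Fix a round $t$, and put $X_j=\one\{j\in S_t\}$ and $W=\sum_jw_jX_j$. Arm $j$ is the first awake arm with probability $w_ja_j$. Since $\ell_t$ is deterministic,
\[
\E\big[\ell_t(\sigma(S_t))\one\{S_t\ne\emptyset\}\big]=\E\sum_jw_jX_j\ell_t(j),
\qquad\P(S_t\ne\emptyset)=\E W.
\]
By the first identity, round $t$ contributes to $\E\Rord(\sigma)-\sum_jw_j\E\Rext(j)$ the amount
\[
\E\big[(1-W)\ell_t(k_t)\one\{S_t\ne\emptyset\}\big]\le\E\big[(1-W)^+\one\{S_t\ne\emptyset\}\big]=\E(W-1)^+ .
\]
The equality holds because $(1-W)\one\{S_t\ne\emptyset\}$ has mean zero, by the second identity.

\paragraph{Comparison with $D$.}
It remains to show that $\E(W-1)^+\le\kappa$. By continuity we may assume $0<a_j<1$ for all $j$. Starting at $0$, lay down consecutive intervals $J_1,\dots,J_K$ of lengths $-\log(1-a_j)$. Realize $X_j$ as the indicator that $\Pi$ meets $J_j$.

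The sum $D_j=\sum_{x\in\Pi\cap J_j}e^{-x}$ has mean $\int_{J_j}e^{-x}dx=w_ja_j$. It vanishes when $X_j=0$, and it depends only on $\Pi\cap J_j$. Hence $\E[D_j\mid X_1,\dots,X_K]=w_jX_j$, and so $W\le\E[D\mid X_1,\dots,X_K]$. Jensen's inequality gives $\E(W-1)^+\le\E(D-1)^+=\kappa$. \qed

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

\subsection{Large rectangles cannot favor small intersections}

A \emph{block} consists of a finite set $V$, a parameter $b\in(0,1/2]$, and a random \emph{count} $N\in\{0,\dots,|V|\}$. It generates two sets $B,Y\subseteq V$ as follows.
\begin{itemize}
\item Draw $N$, choose a uniform subset $I\subseteq V$ of size $N$, and put its elements in both $B$ and $Y$.
\item Independently put each other element in $B$ only, in $Y$ only, or in neither, with probabilities $b/2$, $b/2$ and $1-b$.
\end{itemize}
Thus $N=|B\cap Y|$. Later, $B$ will be the good arms and $Y$ the awake arms. A \emph{rectangle} is an event of the form $Q=\{B\in\cB,\ Y\in\cY\}$.

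\begin{lemma}[Corruption; after \cite{Raz92,BJKS,BFPS}]\label{lem:corr}
In a block with $|V|=n$, let $\rho_k$ be the probability of a rectangle $Q$ when the count is set to $k$. For $\eta\in(0,1)$ and $0\le k<n$,
\[
\rho_{k+1}\ge(1-\eta)\rho_k-\exp\big(-\eta^2b(n-k)/60\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat $k=0$. For general $k$, fix a set of $k$ common elements, apply that case to the other $n-k$ elements, and average over the fixed set. Write $\rho=\rho_0$. We may assume $\log(1/\rho)\le\eta^2bn/60$, since otherwise the claim is trivial.

With count $0$, generate the sets as follows. For each $j$, independently draw a uniform label $d_j\in\{\mathsf B,\mathsf Y\}$ and a Bernoulli$(b)$ bit $X_j$. If $X_j=1$, put $j$ in the set named by $d_j$.

Fix $j$. Given the labels $d_{-j}$ of the other elements, the sets $B\setminus\{j\}$ and $Y\setminus\{j\}$ are independent. Define
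\[
f_0=\P(B\setminus\{j\}\in\cB\mid d_{-j}),\qquad f_1=\P(B\cup\{j\}\in\cB\mid d_{-j}),
\]
and define $f_0',f_1'$ likewise for $Y$ and $\cY$. Put
\[
v_j=\E\big[\,|f_1-f_0|f_0'+f_0|f_1'-f_0'|\,\big].
\]
Averaging over the three states of $j$ gives
\[
\rho=\E\Big[f_0f_0'+\tfrac b2(f_1-f_0)f_0'+\tfrac b2f_0(f_1'-f_0')\Big]\le\E[f_0f_0']+\tfrac14v_j .
\]
Also $f_1f_1'\ge\min(f_0,f_1)\min(f_0',f_1')\ge f_0f_0'-|f_1-f_0|f_0'-f_0|f_1'-f_0'|$. The probability of $Q$ when $I=\{j\}$ is $\E[f_1f_1']$. Averaging over $j$, we obtain
\begin{equation}\label{eq:rho1}
\rho_1\ge\rho-\frac5{4n}\sum_jv_j .
\end{equation}

To bound the sum, let $p_j=\P(X_j=1\mid d,Q)$ and $z_j=|p_j-b|/b$. If $d_j=\mathsf B$, then
\[
\P(X_j=1,\,Q\mid d)-b\,\P(Q\mid d)=b(1-b)(f_1-f_0)f_0',
\]
and symmetrically if $d_j=\mathsf Y$. Hence
\begin{equation}\label{eq:z}
\E[z_j\mid Q]=\frac{(1-b)v_j}{2\rho}\ge\frac{v_j}{4\rho}.
\end{equation}

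The law of $(d,X)$ given $Q$ has relative entropy $\log(1/\rho)$ with respect to its unconditioned product law. The chain rule therefore gives $\sum_j\E[\kl(p_j,b)\mid Q]\le\log(1/\rho)$, where $\kl$ is the Bernoulli relative entropy. By Taylor's formula,
\[
\kl(p_j,b)\ge\frac{(p_j-b)^2}{2\max(p_j,b)}\ge\frac b2\,\psi(z_j),\qquad\text{where }\psi(z)=\frac{z^2}{1+z}.
\]
The function $\psi$ is convex and increasing on $[0,\infty)$. So $\bar z=\frac1n\sum_j\E[z_j\mid Q]$ satisfies
\[
\psi(\bar z)\le\frac{2\log(1/\rho)}{bn}\le\frac{\eta^2}{30}\le\psi(\eta/5).
\]
Thus $\bar z\le\eta/5$. By \eqref{eq:rho1} and \eqref{eq:z}, $\rho_1\ge\rho(1-5\bar z)\ge(1-\eta)\rho$.
\end{proof}

Now take $L$ independent blocks on disjoint sets $V_1,\dots,V_L$, with a common $b$. From here on, $B$ and $Y$ denote the unions over the blocks, and $N=(N_1,\dots,N_L)$ is the vector of counts.

\begin{lemma}\label{lem:mono}
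Suppose that $|V_s|\ge n$, $\E N_s\le\Lambda$ and $\P(N_s>n/2)\le e^{-n}$ for all $s$. Let $h:\mathbb N^L\to[0,1]$ be nonincreasing in each coordinate. Let $\eta\in(0,1)$ and $\xi=e^{-\eta^2bn/120}$. Then every rectangle $Q$ satisfies
\[
\E[h(N)\one_Q]\le\big(\E h(N)+L\Lambda\eta\big)\P(Q)+L(\Lambda+1)\xi .
\]
\end{lemma}

\begin{proof}
First let $L=1$, and write $q_k=\P(N=k)$. For $k<l\le n/2$, iterating Lem.~\ref{lem:corr} gives $\rho_k-\rho_l\le l(\eta\rho_k+\xi)$. Since $0\le h(k)-h(l)\le1$ for $k<l$,
\begin{align*}
\E[h(N)\one_Q]-\E h(N)\,\P(Q)&=\sum_{k<l}q_kq_l\big(h(k)-h(l)\big)(\rho_k-\rho_l)\\
&\le\Lambda\big(\eta\P(Q)+\xi\big)+\P(N>n/2).
\end{align*}
As $e^{-n}\le\xi$, this is the claim.

For general $L$, let $N'$ be an independent copy of $N$, and put $H_s=h(N_1',\dots,N_s',N_{s+1},\dots,N_L)$. Condition on all blocks other than the $s$th, and on $N_1',\dots,N_{s-1}'$. Then $Q$ becomes a rectangle in block $s$. Applying the case $L=1$ and averaging gives
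\[
\E[H_{s-1}\one_Q]\le\E[H_s\one_Q]+\Lambda\eta\,\P(Q)+(\Lambda+1)\xi .
\]
Sum over $s$, and use that $H_0=h(N)$ while $H_L=h(N')$ is independent of $Q$.
\end{proof}

\subsection{A script that no small notion detects}

Fix $\delta\in(0,1/2)$, an integer $L\ge1$ and $\Lambda\ge1$. Let $u=\lceil1/\delta\rceil$ and $n=\lfloor(K-u)/L\rfloor$. The arms in $U=[u]$ are \emph{anchors}, and are always available. The next $Ln$ arms form independent blocks $V_1,\dots,V_L$ of size $n$, with a common parameter $b\in[n^{-2/3},1/2]$. Any remaining arms are never available.

The menu is $U\cup Y$, and $\nu_B$ denotes its conditional law given $B$. In the final instance $B$ is fixed once, and the menus are i.i.d.\ with law $\nu_B$.

For a block arm $j$, let $\P_j$ and $\E_j$ denote conditioning on $j\in B\cap Y$. We impose two conditions.
\begin{itemize}
\item[(H1)] The pair $(B,Y)$ equals each pair of subsets of $\bigcup_sV_s$ with probability at least $e^{-n^2}$.
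\item[(H2)] For all $j$ and $s$, we have $\E_jN_s\le\Lambda$ and $\P_j(N_s>n/3)\le e^{-n}$.
\end{itemize}
Given a nonincreasing $h:\mathbb N^L\to[0,1]$, define
\[
\bar h_s=\frac{\E[N_sh(N)]}{\E N_s},\qquad x_s=\P(N_1=\dots=N_{s-1}=0,\ N_s>0),
\]
\[
\Delta=\E h(N)-\sum_{s=1}^Lx_s\bar h_s-\P(N=0).
\]
By symmetry within a block, $\bar h_s=\E_jh(N)$ for every $j\in V_s$.

\begin{prop}\label{prop:main}
There are $c_0>0$ and $n_0$, depending only on $\delta,L,\Lambda$, with the following property. If $n\ge n_0$ and {\rm(H1)} and {\rm(H2)} hold, then for every notion $\cG$ of size $M\le e^{c_0bn}$ some $B$ satisfies
\[
\gap(\cG,\{\nu_B\})\ge\Delta-7\delta .
\]
\end{prop}

\begin{proof}
Put $\eta=\delta/(L\Lambda)$ and $c_0=\eta^2/240$. Let $\phi_m$ be the weights from Lem.~\ref{lem:lin}.

\medskip\noindent\emph{Step 1: level sets.}
For a component $m$ and a block arm $j$, define
\[
F_{m,j}(Y)=\frac1u\sum_{i\in U}\phi_m(U\cup Y,i,j)\quad\text{if }j\in Y,\qquad F_{m,j}(Y)=0\quad\text{otherwise}.
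\]
Let $F^*_{m,j}$ be its maximum. The \emph{level sets} of $(m,j)$ are
\[
\big\{Y:\ (1+\delta)^{-k-1}F^*_{m,j}<F_{m,j}(Y)\le(1+\delta)^{-k}F^*_{m,j}\big\},
\qquad0\le k<\Big\lceil\frac{n^2+\log(1/\delta)}{\log(1+\delta)}\Big\rceil .
\]
Every member of these sets contains $j$. Outside them, $F_{m,j}\le\delta e^{-n^2}F^*_{m,j}$. For large $n$ there are at most $Mn^4$ level sets in total.

\medskip\noindent\emph{Step 2: detection is rare.}
Let $\cY$ be a level set of $(m,j)$, with $j\in V_s$. Say that it \emph{detects} $B$ if $j\in B$ and
\[
\E\big[(h(N)-\bar h_s-2\delta)\one\{Y\in\cY\}\mid B\big]>0 .
\]
The event $Q=\{\cY\text{ detects }B,\ Y\in\cY\}$ is a rectangle contained in $\{j\in B\cap Y\}$. Averaging over the detected sets $B$ gives
\[
\E_j[h(N)\one_Q]\ge(\bar h_s+2\delta)\P_j(Q).
\]

Under $\P_j$, the block arms other than $j$ again form $L$ independent blocks. Block $s$ now has $n-1$ elements and count $N_s-1$. By (H2), Lem.~\ref{lem:mono} applies with $n-1$ in place of $n$, and gives
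\[
\E_j[h(N)\one_Q]\le(\bar h_s+\delta)\P_j(Q)+L(\Lambda+1)e^{-2c_0b(n-1)} .
\]
Comparing the two bounds,
\[
\P(Q)\le\P_j(Q)\le\delta^{-1}L(\Lambda+1)e^{-2c_0b(n-1)}.
\]
Let $\cE$ be the union of the events $Q$ over all level sets. There are at most $n^4e^{c_0bn}$ of them, and $bn\ge n^{1/3}$. Hence $\P(\cE)\le\delta$ for large $n$.

\medskip\noindent\emph{Step 3: removing the detected menus.}
Put $\tilde h=h(N)\one_{\cE^c}$, which is a function of $(B,Y)$. Fix $B$, an arm $j\in B\cap V_s$ and a component $m$. Every level set $\cY$ of $(m,j)$ satisfies
\[
\E[\tilde h\,\one\{Y\in\cY\}\mid B]\le(\bar h_s+2\delta)\,\P(Y\in\cY\mid B).
\]
Indeed, if $\cY$ detects $B$ the left side is zero, and otherwise the inequality follows from $\tilde h\le h(N)$.

On each level set, $F_{m,j}$ varies by a factor of at most $1+\delta$. By (H1), $\E[F_{m,j}\mid B]\ge e^{-n^2}F^*_{m,j}$. Summing over the level sets therefore gives
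\begin{align*}
\E[F_{m,j}\tilde h\mid B]&\le(1+\delta)(\bar h_s+2\delta)\,\E[F_{m,j}\mid B]+\delta e^{-n^2}F^*_{m,j}\\
&\le(\bar h_s+5\delta)\,\E[F_{m,j}\mid B].
\end{align*}
Set $y_s=\min(1,\bar h_s+5\delta)$. Since $\tilde h\le1$, we conclude that
\begin{equation}\label{eq:safe}
\E\big[F_{m,j}(Y)(\tilde h-y_s)\mid B\big]\le0\qquad\text{for all }B,\ m,\ s\text{ and }j\in B\cap V_s .
\end{equation}

\medskip\noindent\emph{Step 4: the script.}
Fix $B$ and put $\beta=1-1/u$. For $r\in U$, define
\[
\ell^r(r)=0,\qquad\ell^r(j)=\beta y_s\ \text{ for }j\in B\cap V_s,\qquad\ell^r(j)=1\ \text{ for every other arm}.
\]
On the menu $U\cup Y$, the script plays a uniform anchor with probability $\tilde h$, and plays $r$ otherwise.

Since $r$ is uniform, the played arm $i$ is uniform on $U$ in both cases. So, given $Y$, the arm $i$ is uniform and is independent of which case occurred. For any anchor $i'\ne i$ it follows that
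\[
\E[\ell^r(i)\mid Y,i]=\beta\tilde h,\qquad\E[\ell^r(i')\mid Y,i]=\beta\tilde h+1-\tilde h .
\]

Consider the term of $\E\,\bar g_m(U\cup Y,i,\ell^r)$ with target arm $j$. If $j$ is an anchor, the term is nonpositive by the last display. If $j$ is a block arm outside $B$, it is nonpositive because $\ell^r(j)=1$. If $j\in B\cap V_s$, it equals $\beta$ times the left side of \eqref{eq:safe}. So the script satisfies the hypothesis of Lem.~\ref{lem:script}, for every $B$.

\medskip\noindent\emph{Step 5: its ordering regret.}
Let $\sigma_B$ list $B\cap V_1,\dots,B\cap V_L$, then the anchors, then the other arms. Averaged over $B$, its expected loss is $\beta\big(\sum_sx_sy_s+\P(N=0)\big)$. The script's expected loss is $\beta\,\E\tilde h\ge\beta(\E h(N)-\delta)$. For some $B$, the difference is therefore at least $\beta(\Delta-6\delta)\ge\Delta-7\delta$. Lem.~\ref{lem:script} completes the proof.
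\end{proof}

\subsection{Choosing the counts}\label{app:choose}

Assume $\eps<1$ and put $\delta=\eps/10$. We give two choices of counts, each with $L$ and $\Lambda$ depending only on $\delta$.

We first record why binomial counts meet the hypotheses. Suppose $N_s\sim\Bin(n,\alpha)$, where $n\alpha$ tends to a positive constant. Then the pairs $(\one\{j\in B\},\one\{j\in Y\})$ are i.i.d.\ over the block arms. For large $n$, each of their four values has probability at least $n^{-2}$. So each value of $(B,Y)$ has probability at least $n^{-2nL}$, which gives (H1). Under $\P_j$, each count is stochastically at most $1+\Bin(n,\alpha)$. Moreover $\P(\Bin(n,\alpha)\ge n/4)\le2^n\alpha^{n/4}\le e^{-n}$ for large $n$. This gives (H2) for any $\Lambda\ge1+n\alpha$.

\paragraph{Independent availabilities.}
Take $\Lambda=2$ and
\[
L=\lceil\delta^{-1}\log(1/\delta)\rceil,\qquad\alpha=1-e^{-\delta/n},\qquad N_s\sim\Bin(n,\alpha).
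\]
The pairs of indicators are independent across arms, so $\nu_B\in\cN_{\rm ind}$ for every $B$. Put
\[
W=\sum_{s=1}^Le^{-s\delta}N_s,\qquad h(N)=\one\{W<1\}.
\]
We have $\P(N_s=0)=e^{-\delta}$, so $\P(N=0)\le\delta$. Also $x_s=e^{-(s-1)\delta}\P(N_s>0)\le e^\delta e^{-s\delta}\,\E N_s$. Therefore
\[
\sum_sx_s\bar h_s\le e^\delta\,\E[Wh(N)]\le\E[Wh(N)]+2\delta,
\qquad\text{and so}\qquad\Delta\ge\E(1-W)^+-3\delta .
\]

Cut the interval $[(s-1)\delta,s\delta)$ into $n$ equal cells, and realize $N_s$ as the number of cells that meet $\Pi$. Each such cell contributes at least $e^{-s\delta}$ to $D$. Hence $W\le D$, and $\Delta\ge\kappa-3\delta$ by \eqref{eq:kappa}.

\paragraph{Correlated availabilities.}
Take $L=1$ and $\Lambda=1+\delta^{-2}$. With probability $1-\delta$ let $N=1$. Otherwise draw $N$ from $\Bin(n,\delta^{-2}/n)$. Each value of $(B,Y)$ has probability at least $\delta n^{-2n}$. Under $\P_j$, the count is a mixture of $1$ and $1+\Bin(n-1,\delta^{-2}/n)$. So (H1) and (H2) hold for large $n$.

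Take $h(N)=\one\{N\le1\}$. Then $\E h(N)\ge1-\delta$ and $\P(N=0)\le\delta$, while $\bar h_1\le1/\E N\le\delta$. Hence $\Delta\ge1-3\delta$.

\paragraph{Conclusion.}
In both cases take $b=1/2$. Then $bn\ge K/(4L)$ for large $K$. Prop.~\ref{prop:main} applies to every notion of size at most $e^{cK}$, where $c$ is the smaller of the two values of $c_0/(4L)$. It gives gaps of at least $\kappa-10\delta=\kappa-\eps$ and $1-10\delta=1-\eps$. \qed

\section{Proof of Thm.~\ref{thm:known}}\label{app:known}

\paragraph{(a) Lower bound.}
Use the first choice of counts in App.~\ref{app:choose}, but now set
\[
a=\sqrt\alpha,\qquad b=\frac{2a}{1+a}.
\]
A block arm lies in both $B$ and $Y$ with probability $a^2$. It lies in $B$ only with probability $(1-a^2)b/2=a(1-a)$, and likewise for $Y$ only. So $B$ and $Y$ are independent, and $\nu_B$ is one law $\nu\in\cN_{\rm ind}$ that does not depend on $B$.

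As $n\to\infty$ we have $b\sim2\sqrt{\delta/n}$. Thus $b\in[n^{-2/3},1/2]$ and $bn\ge\sqrt{\delta K/L}$ for large $K$. The bound $\Delta\ge\kappa-3\delta$ does not involve $b$. Prop.~\ref{prop:main} now gives the claim with $c=c_0\sqrt{\delta/L}$.

\paragraph{(b) Upper bound.}
We adapt the idea of shrinking the universe, used in protocols for disjointness under product distributions \cite{BFS86}. Let $q=\lceil\sqrt{K/(\eps\log K)}\,\rceil$. Given a partition of the nonempty menus, let $C(S)$ be the union of all menus in the part containing $S$, and let $C(\emptyset)=\emptyset$. Say that an ordering $\sigma$ \emph{misses} a nonempty menu $S$ if $\sigma(S)$ is not among the first $q$ elements of $C(S)$ in the order $\sigma$.

Start with a single part. While some $\sigma$ misses a set of menus of $\nu$-probability more than $\eps$, split every part into the menus that $\sigma$ misses and the rest.

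The missed menus of one part all avoid the same $q$ elements of its union. So the split lowers $|C(S)|$ by at least $q$ for each missed menu, and raises it for none. Thus $\E|C(S)|\in[0,K]$ drops by more than $\eps q$ at each step. The process ends with at most $2^{K/(\eps q)}$ parts. At that point every ordering misses with probability at most $\eps$.

For each part $P$ and each list $J\in[K]^q$, take the function
\[
g_{P,J}(S,i,\ell)=\one\{S\in P,\ S\text{ meets }J\}\big(\ell(i)-\ell(J(S))\big),
\]
where $J(S)$ is the first entry of $J$ that lies in $S$. These functions satisfy (C). Their number is at most $2^{K/(\eps q)}K^q=\exp\big(O(\sqrt{K\log K/\eps})\big)$.

Given $\sigma$, let $J_P$ list the first $q$ elements of the union of $P$ in the order $\sigma$, repeating the last one if there are fewer than $q$. A round whose menu is not missed contributes equally to $\Rord(\sigma)$ and to $\sum_PR^{\cG}_T(P,J_P)$. A missed round contributes at most $1$ to the former and $0$ to the latter. Hence every algorithm satisfies
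\[
\E\,\Rord(\sigma)\le\eps T+\sum_P\E\,R^{\cG}_T(P,J_P),
\]
and the gap is at most $\eps$. \qed

\section{Proof of Thm.~\ref{thm:iid}}\label{app:iid}

We build a fooling set from the orderings obtained by projecting a planar point set onto a rotating line, as in the circular sequences of \cite{GP80}.

\paragraph{One loss vector for each ordered pair.}
Choose distinct points $v_1,\dots,v_K\in\mathbb R^2$ of norm at most $1/2$, such that the differences $v_i-v_j$ with $i<j$ are pairwise nonparallel. For an ordered pair $e=(i,j)$ with $i\ne j$, let $\theta_e$ be the argument of $v_i-v_j$. Choose $\omega\in(0,\pi/2)$ with $\sin\omega$ smaller than every nonzero value of $|\sin(\theta_{e'}-\theta_e)|$. Let $z_e$ be the unit vector of argument $\theta_e+\pi/2-\omega$, and put
\[
\ell^e(k)=\tfrac12+\langle v_k,z_e\rangle\in[0,1].
\]

For $e'=(i',j')$, the difference $\ell^e(i')-\ell^e(j')$ has the sign of $\sin(\omega+\theta_{e'}-\theta_e)$, which is nonzero. Call $e'$ \emph{improving for $e$} if this sign is positive. Each pair $e$ is improving for itself.

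Two distinct pairs $e,e'$ are never improving for each other. To see this, let $t=\theta_{e'}-\theta_e$. If $e'$ is the reverse of $e$, then $\sin(\omega+t)=-\sin\omega<0$. Otherwise,
\[
\sin(\omega+t)\sin(\omega-t)=\sin^2\omega-\sin^2t<0 .
\]

\paragraph{An unguarded pair.}
For $e=(i,j)$, write $\phi_m(e)=\phi_m(\{i,j\},i,j)$. Say that component $m$ \emph{guards} $e$ if $\phi_m(e)>0$ and every $e'$ with $\phi_m(e')>0$ is improving for $e$. By the previous paragraph, no component guards two pairs. Since $M<K(K-1)$, some pair $e=(i,j)$ is unguarded.

\paragraph{The script.}
Use the single loss vector $\ell^e$, and let $\nu$ be uniform on the menus of two arms. Play the better arm of each menu, except that on $\{i,j\}$ play the worse arm $i$ with probability $p$.

If $\phi_m(e)=0$, every term of $\E\bar g_m$ is nonpositive. If $\phi_m(e)>0$, then since $m$ does not guard $e$, some pair $e'=(i',j')$ has $\phi_m(e')>0$ and $\ell^e(i')<\ell^e(j')$. In that case $\E\bar g_m<0$ at $p=0$, and hence for all small $p>0$.

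There are finitely many components, so one value $p>0$ works for all of them. The script's ordering regret per round is $p\,(\ell^e(i)-\ell^e(j))/\binom K2>0$. Lem.~\ref{lem:script}, with $u=1$, supplies the required algorithm. \qed

\end{document}
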